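\documentclass{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\skw}{\operatorname{skw}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathbb M}
\newcommand{\KK}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\en}[1]{\|#1\|_{A^\partial}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Sharp and degree-independent preconditioning for the MCS method]
{Sharp condition number bounds and a degree-independent auxiliary space
preconditioner for the mass conserving mixed stress method}
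\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the condensed velocity block of the weakly symmetric mass
conserving mixed stress (MCS) method of degree $k\ge2$ for the Stokes
equations, with Dirichlet and traction boundary conditions, on quasi-uniform,
shape regular triangular or tetrahedral meshes. Kogler, Lederer and Sch\"oberl
bounded the condition number of their additive auxiliary space preconditioner by
$\gamma(\log k)^3$, and left open how $\gamma$ depends on $k$. We show that the
condition number has the exact order $(\log k)^2+\min\{k,\Theta^{-2}\}$ as soon
as the mesh has an interior vertex (2D) or edge (3D). Here $\Theta$ is a
computable number that depends only on the mesh. It vanishes on the standard
Kuhn mesh, where $\gamma$ therefore grows at least linearly in $k$. We then
enlarge the smoother by blocks that are asymptotically no larger than its facet
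blocks, and obtain a condition number bounded independently of the mesh size,
of $k$ and of $\Theta$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\RR^d$, $d\in\{2,3\}$, be a bounded polytopal Lipschitz domain
whose boundary is split into $\Gamma_D$, of positive measure, and $\Gamma_N$.
For a constant $\nu>0$ and a force $f_0$, the Stokes equations for the viscous
stress $\sigma$, the velocity $u$ and the pressure $p$ read
\[
 \sigma=-\nu\eps(u),\quad \div\sigma+\nabla p=f_0,\quad \div u=0\ \text{ in }\Omega,
 \qquad u=0\ \text{ on }\Gamma_D,\quad(\sigma+pI)n=0\ \text{ on }\Gamma_N .
\]
The MCS method of Gopalakrishnan, Lederer and Sch\"oberl \cite{GLS1,GLS2}
produces exactly divergence-free velocities without a penalty parameter. We work
with the hybridized variant of \cite{KLS}, which imposes the symmetry of
$\sigma$ weakly. Once the local unknowns are eliminated, its velocity block is a
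positive definite operator $A^\partial$ on a space of facet polynomials.

Kogler, Lederer and Sch\"oberl \cite{KLS} proposed an auxiliary space
preconditioner (ASP, see \cite{Xu}) for $A^\partial$ that combines one Jacobi
block per facet with a solver for continuous piecewise linear functions. Building
on the scalar analysis of Sch\"oberl and Lehrenfeld \cite{SL}, they bounded its
condition number by a multiple of $\gamma(\log k)^3$, see \cite[Theorem 3]{KLS}.
The factor $\gamma$ compares the MCS energy with a hybrid discontinuous Galerkin
(HDG) norm. Its dependence on $k$ was not determined; computations on one
tetrahedron pointed to at most polylogarithmic growth.

More is known for conforming discretizations of scalar problems. Substructuring
gives $(\log k)^2$ in the plane \cite{BCMP}, and overlapping patches give bounds
that are uniform in the degree \cite{SMPZ,FW}, also for variable degrees
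\cite{LZ}. Work on hybrid methods such as \cite{Fu,HLR} concentrates on the mesh
size and on physical parameters. Gong, Wu and Xu \cite{GWX} observed that
hybridizing \emph{strongly} symmetric stresses leads to a singular system if the
mesh has singular vertices or edges, a condition familiar from \cite{SV}, and
analyzed solvers for fixed degree in two dimensions. We are not aware of a
published bound for $\gamma$.

Our first result, Theorem \ref{thm:sharp}, is that the condition number
$\kappa_0$ of the additive ASP of \cite{KLS} satisfies
\[
 \kappa_0\sim(\log k)^2+\min\{k,\Theta^{-2}\},
\]
where $\Theta\in[0,1]$ is a smallest singular value of small matrices attached to
the vertices of the mesh. The lower bound needs one interior vertex ($d=2$) or
edge ($d=3$). We also show $\gamma\gtrsim\min\{k,\Theta^{-2}\}$. Thus the product
$\gamma(\log k)^3$ improves to the sum $\gamma+(\log k)^2$, but $\gamma$ is not
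polylogarithmic in general. We find $\kappa_0\sim(\log k)^2$ on barycentric
refinements and $\kappa_0\sim k$ on the Kuhn mesh. The reason is that weak
symmetry leaves only orthogonal polynomials of degree $k$ for the skew-symmetric
part of the stress. These remove the kernel found in \cite{GWX}, but give it a
relative energy of order $1/k$.

Our second result, Theorem \ref{thm:uniform}, removes both terms. Additional
blocks of dimension $O(k^{d-2})$ reduce the condition number to
$O((\log k)^2)$, whatever the value of $\Theta$. One more block per vertex
($d=2$) or edge ($d=3$), asymptotically of the size of a single facet block,
reduces it to $O(1)$. All results are for $k\ge2$ and quasi-uniform, shape
regular meshes, and concern the velocity block. The second kind of outlet
condition, which \cite{KLS} adds after its main theorem, is not treated.

\subsection*{Outline}
Section \ref{sec:not} fixes the notation, and Section \ref{sec:fe} contains the
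spaces and six technical lemmas, which are proved in the appendices. In Section
\ref{sec:mcs} we describe the condensed energy with constants independent of $k$.
Section \ref{sec:frame} defines the preconditioners and Section \ref{sec:main}
proves the two theorems.

\section{Notation}\label{sec:not}

We write $\MM$ for the real $d\times d$ matrices, $\KK$ for the skew-symmetric
ones and $\skw$ for the skew-symmetric part. We set
$(\nabla u)_{ij}=\partial_ju_i$; $\eps(u)$ is the symmetric part of $\nabla u$,
and $\div$ and $\curl$ act on the rows of a matrix. Normal and tangential parts
on a facet are $u_n$ and $u_t$, and $\tau_{nt}=(\tau n)_t$. We call $\tau n$ the
traction of $\tau$. The $L^2(D)$ inner product and norm are $(\cdot,\cdot)_D$ and
$\|\cdot\|_D$, and $\|\cdot\|_{r,D}$ is the norm of $H^r(D)$. The $L^2$ projection
onto the polynomials $\PP^n(D)$ is $\Pi^n$. We put
$\Pi^n_\perp=\Pi^n-\Pi^{n-1}$ and denote its range by $\PP^n_\perp(D)$. Operators
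and norms defined for scalars are applied componentwise.

The mesh is a conforming, shape regular and quasi-uniform simplicial
triangulation that resolves $\Gamma_D$. Elements are denoted by $T$ and facets by
$F$. A \emph{ridge} $e$ is a subsimplex of dimension $d-2$; it is interior if
$e\not\subset\partial\Omega$. The \emph{wire basket} $\cW$ consists of all
vertices and, if $d=3$, all edges, and $\cW_T$ of those in $T$. With the hat
functions $\lambda_a$, we set $s_f=1-\sum_a\lambda_a$, summing over the vertices
of the subsimplex $f$. The jump $\jump{\cdot}$ is the trace on $\Gamma_D$ and zero
on $\Gamma_N$. As $\Omega$ is Lipschitz, the elements containing $f\in\cW$ are
connected through facets containing $f$.

Constants hidden in $\lesssim$, $\sim$ and $O(\cdot)$ depend only on shape
regularity and quasi-uniformity and, from Section \ref{sec:frame} on, on the
quality of the low order solver. \emph{They never depend on $k$.} All energies
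scale like $\nu h^{d-2}$ under dilation, so we assume $h=\nu=1$.

\section{Finite Elements and norm equivalences}\label{sec:fe}

For $k\ge2$, the spaces of \cite{KLS} are as follows. The velocity space $V_h$
is the Brezzi--Douglas--Marini (BDM) space of degree $k$ with $u_n=0$ on
$\Gamma_D$, and $\hat V_h$ consists of the tangential fields of degree $k-1$ on
the facets that vanish on $\Gamma_D$. Stress, vorticity and pressure are
discontinuous, with local spaces
\[
 \Sigma(T)=\{\tau\in\PP^k(T,\MM):\tr\tau=0,\ \tau_{nt}\in\PP^{k-1}(F,\RR^d)\ \forall F\subset T\},
 \qquad\PP^{k-1}(T,\KK),\qquad\PP^{k-1}(T).
\]
The auxiliary space $\bar V_h$ consists of the continuous piecewise linear
vector fields that vanish on $\Gamma_D$. The coupling part of
$(u,\hat u)\in V_h\times\hat V_h$ is $g=u_nn+\hat u$. On a facet it lies in
\[
 M(F)=\{g\in\PP^k(F,\RR^d):g_t\in\PP^{k-1}(F,\RR^d)\}.
\]
We set $M(\partial T)=\prod_{F\subset T}M(F)$ and
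$M_h=\prod_{F\not\subset\Gamma_D}M(F)$, and extend functions given on some facets
by zero to the others. The facetwise $L^2$ projection onto these spaces is
$\Pi_M$. For $S\subseteq\partial F$ let
\[
 M_S(F)=\{g\in M(F):(g,t)_F=0\text{ for all }t\in M(F)\text{ with }t|_S=0\}.
\]
Its elements represent functionals supported on $S$.

We use the classical inverse estimates for $p\in\PP^n$, $n\ge1$, on an element or
facet $D$,
\begin{equation}\label{eq:inv}
 \|\nabla^jp\|_{L^\infty(D)}\lesssim n^{\dim D+2j}\|p\|_D\quad(j\le2),
 \qquad\|p\|_F\lesssim n\|p\|_T .
\end{equation}
Let $a$ be the vertex of $T$ opposite to $F$, at height $h_F$. Integrating
$\div((x-a)p^2)$ and using $(x-a)\cdot\nabla p-np\in\PP^{n-1}$ gives
\begin{equation}\label{eq:iso}
 h_F\|p\|_F^2=(2n+d)\|p\|_T^2\qquad\forall p\in\PP^n_\perp(T).
\end{equation}
Comparing dimensions, the trace maps $\PP^n_\perp(T)$ bijectively onto
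$\PP^n(F)$. With \eqref{eq:inv} we get:
\begin{equation}\label{eq:lift}
 \text{each }p\in\PP^k(T)\text{ agrees on }F\text{ with some }
 \tilde p\in\PP^k_\perp(T),\qquad\|\tilde p\|_T\lesssim k^{1/2}\|p\|_T .
\end{equation}
We also need the polynomial extension theorem in $H(\div)$, see \cite{DGS} and
\cite[Lemma A.3]{EV} for $d=3$; for $d=2$ take the $\curl$ of the extension in
\cite{BCMP}. If $t$ is a polynomial of degree $k$ on each facet of $T$ and
$\int_{\partial T}t=0$, there is a $\tau\in\PP^k(T,\RR^d)$ with
\begin{equation}\label{eq:ext}
 \div\tau=0,\qquad\tau\cdot n=t,\qquad
 \|\tau\|_T\lesssim\|t\|_{-1/2,\partial T}:=\sup_{v\in H^1(T)}\frac{(t,v)_{\partial T}}{\|v\|_{1,T}} .
\end{equation}

\subsection{Technical results}
Several constructions need $k\ge k_0:=32$. Smaller degrees will be covered by a
simpler argument.

\subsubsection{Interpolation operators}
The following variant of the bubble transform of Falk and Winther \cite{FW} is
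proved in Appendix \ref{app:int}.

\begin{lemma}\label{lem:pi}
Let $k\ge k_0$. There is a polynomial $N$ of degree at most $k/2$ with
\begin{equation}\label{eq:N}
 N(0)=1,\quad N'(0)=N(1)=N'(1)=0,\quad
 s^j|N^{(j)}(s)|\lesssim(1+k^2s)^{-4},\quad\|s_a^jN(s_a)\|_T\lesssim k^{-d-2j}
\end{equation}
for $0\le s\le1$ and $j\le2$. Further, there are linear operators $\pi_f$ on
$\PP^k(T)$, $f\in\cW_T$, such that
\begin{enumerate}
\item[(a)] $\|\pi_fp\|_T\lesssim\|p\|_T$, and $\pi_f$ maps $\PP^{k-1}(T)$ into itself;
\item[(b)] $\pi_fp$ is a polynomial in the $\lambda_a$, $a\in f$, and is divisible by each of them;
\item[(c)] $\pi_ap=p(a)N(s_a)$ for vertices $a$, and $\sum_f\pi_fp=p$ on every ridge of $T$.
\end{enumerate}
\end{lemma}
By (b) and (c), $\pi_fp$ vanishes on facets and ridges that do not contain $f$.
On the other ridges it is determined by $p|_f$, through a rule independent of $T$.

\subsubsection{Trace norms}
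For $F\subset T$ and $w\in L^2(F)$ we use the jump seminorm of \cite{SL},
\[
 \|w\|_{j,F}=\sup_{p\in\PP^k(T)}\frac{(w,p)_F}{\|p\|_T}.
\]
Up to constants it is independent of $T$ and invariant under affine maps between
facets. To each ridge we attach
\[
 \vartheta_e=\lambda_a\quad(d=2,\ e=a),\qquad
 \vartheta_e=\lambda_a\frac{\lambda_b}{s_a}+\lambda_b\frac{\lambda_a}{s_b}\quad(d=3,\ e=[a,b]).
\]
These functions sum to one, and $\vartheta_e$ vanishes on facets that do not
contain $e$. The next three lemmas are proved in Appendix \ref{app:trace}.

\begin{lemma}\label{lem:cut}
If $\tau\in\PP^k(T,\RR^d)$ is divergence-free and $w\in H^{1/2}(F)$, then
$|(\tau\cdot n,w)_F|\lesssim\log k\,\|\tau\|_T\|w\|_{1/2,F}$.
\end{lemma}

\begin{lemma}\label{lem:jump}
Let $k\ge k_0$. If $w\in H^{1/2}(F)$ is orthogonal to all polynomials in
$\PP^{k-1}(F)$ that vanish on $\partial F$, then $\|w\|_{j,F}\lesssim\|w\|_{1/2,F}$.
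\end{lemma}

\begin{lemma}\label{lem:mult}
For $e\subset F\subset T$ there holds $\|\vartheta_ev\|_{1,T}\lesssim\|v\|_{1,T}$
and $\|\vartheta_ew\|_{j,F}\lesssim\|w\|_{j,F}+\|w\|_{1/2,F}$.
\end{lemma}

\subsubsection{Skew-symmetric polynomials}
Let
\[
 X(T)=\{\zeta\in\PP^k(T,\KK):n_F\cdot\zeta n_{F'}=0\text{ on }F\cap F'
 \text{ for all facets }F\ne F'\text{ of }T\},
\]
and let $X^\perp(T)$ be its orthogonal complement in $\PP^k(T,\KK)$. If the
traction of $\tau\in\PP^k(T,\MM)$ on each facet $F$ vanishes on $\partial F$, then
$\skw\tau\in X(T)$. Appendix \ref{app:skew} proves the following two lemmas.

\begin{lemma}\label{lem:bubble}
Let $k\ge k_0$. For $\zeta\in X(T)$ with $\int_T\zeta=0$ there is a
$\rho\in\PP^k(T,\MM)$ with $\div\rho=0$, $\rho n=0$ on $\partial T$,
$\skw\rho=\zeta$ and $\|\rho\|_T\lesssim\|\zeta\|_T$.
\end{lemma}

\begin{lemma}\label{lem:top}
Let $k\ge k_0$.
\begin{enumerate}
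\item[(a)] For $\zeta\in\PP^k(T,\KK)$ there is a $\zeta'\in\PP^k_\perp(T,\KK)$ with
$\zeta-\zeta'\in X(T)$ and $\|\zeta'\|_T\lesssim k^{1/2}\|\zeta\|_T$.
\item[(b)] For $\zeta\in\PP^k_\perp(T,\KK)$ and $f\in\cW_T$ there is a
$\zeta_f\in\PP^k_\perp(T,\KK)$ with $\pi_f\zeta-\zeta_f\in X(T)$ and
$\|\zeta_f\|_T\lesssim\|\zeta\|_T$.
\end{enumerate}
\end{lemma}

\section{The MCS method}\label{sec:mcs}

With $g=u_nn+\hat u$ and
$b(\tau;u,\hat u,\omega)=\sum_T\big((\div\tau,u)_T-(\tau n,g)_{\partial T}+(\tau,\omega)_T\big)$,
the discrete solution is defined by
\begin{align*}
 -(\sigma,\tau)+b(\tau;u,\hat u,\omega)&=0,\\
 b(\sigma;v,\hat v,\eta)+d^{-1}(\div u,\div v)-(\div v,p)&=(f_0,v),\qquad(\div u,q)=0
\end{align*}
for all discrete $\tau,v,\hat v,\eta,q$.

\subsection{Static condensation}
Eliminating $\sigma$ and $\omega$ gives the velocity block $A$. The contribution
of $T$ to $\|(u,\hat u)\|_A^2$ is, see \cite[Section 4.2]{KLS},
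\begin{equation}\label{eq:A}
 \sup_{\tau\in\Sigma(T),\ \Pi^{k-1}\skw\tau=0}\frac{\ell(\tau)^2}{\|\tau\|_T^2}+d^{-1}\|\div u\|_T^2,
 \qquad\ell(\tau):=(\tau n,g)_{\partial T}-(\div\tau,u)_T .
\end{equation}
For $g\in M(\partial T)$ let $|g|_T^2$ be the minimum of \eqref{eq:A} over all
$u\in\PP^k(T,\RR^d)$ with $u_n=g_n$. The Schur complement $A^\partial$ of $A$ with
respect to the element bubbles of $V_h$ acts on $M_h$, and
$\en g^2=\sum_T|g|_T^2$. We analyze it directly, without passing through an HDG
norm. Set
\[
 Y(T)=\{\tau\in\PP^k(T,\MM):\div\tau=0,\ \tau n\in M(\partial T)\},\qquad
 Z(T)=\{\tau\in Y(T):\Pi^{k-1}\skw\tau=0\}.
\]

\begin{lemma}\label{lem:dual}
For $g\in M(\partial T)$ there holds
$\displaystyle|g|_T\sim\sup_{\sigma\in Z(T)}\frac{(\sigma n,g)_{\partial T}}{\|\sigma\|_T}$.
\end{lemma}
\begin{proof}
Since $\ell(qI)=(q,\div u)_T$, the expression \eqref{eq:A} is the squared norm of
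$\ell$ on
\[
 S=\{\tau\in\PP^k(T,\MM):\tau n\in M(\partial T),\ \tr\tau\in\PP^{k-1},\ \Pi^{k-1}\skw\tau=0\}.
\]
Minimizing over the bubbles of $V_h$ gives the squared norm of $\ell$ on the
subspace $S_0$ of those $\tau$ whose divergence is orthogonal to all bubbles. By
unisolvence of the BDM element, no nonzero bubble is orthogonal to
$\PP^{k-1}(T,\RR^d)$. The annihilator of the bubbles in that space therefore has
dimension $d\dim\PP^{k-1}(T)-d\dim\PP^k(T)+(d+1)\dim\PP^k(F)=\dim\PP^k_\perp(T)$.
It contains $\nabla\PP^k_\perp(T)$, so the two coincide. Consequently
$\sigma\mapsto\tau=\sigma-d^{-1}(\Pi^k_\perp\tr\sigma)I$ maps $Z(T)$ onto $S_0$,
and $\ell(\tau)=(\sigma n,g)_{\partial T}$. For divergence-free $\sigma$, the norm
of $(I-\Pi^0)\tr\sigma$ is bounded by a constant times that of the trace-free
part of $\sigma$ \cite[Proposition 9.1.1]{BBF}. Hence $\|\tau\|_T\sim\|\sigma\|_T$.
\end{proof}

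Integration by parts now gives
\begin{equation}\label{eq:H1}
 |\Pi_Mv|_T\lesssim\|\nabla v\|_T\quad\forall v\in H^1(T,\RR^d),\qquad
 \en{\bar u}\lesssim\|\eps(\bar u)\|_\Omega\quad\forall\bar u\in\bar V_h .
\end{equation}
Let $w$ be given on a single facet $F\not\subset\Gamma_D$. From Lemma
\ref{lem:dual}, Lemma \ref{lem:cut} and \eqref{eq:H1} we obtain
\begin{equation}\label{eq:facet}
 \en{\Pi_Mw}\lesssim\min\big\{\|w\|_{j,F},\ \log k\,\|w\|_{1/2,F},\ \|w\|_{H^{1/2}_{00}(F)}\big\}.
\end{equation}

\subsection{Stability analysis}
For $\omega\in X^\perp(T)$ we define the \emph{ridge function}
$\cR\omega\in M(\partial T)$ by
\begin{equation}\label{eq:R}
 (\cR\omega,t)_{\partial T}=(\omega,\tau)_T\qquad\forall t\in M(\partial T),
\end{equation}
where $\tau\in\PP^k(T,\MM)$ is any field whose traction on each facet $F$ agrees
with $t$ on $\partial F$. Such a field exists, since BDM normal traces can be
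prescribed, and its skew-symmetric part is unique modulo $X(T)$. Clearly
$\cR\omega|_F\in M_{\partial F}(F)$. For $k\ge k_0$ and $F\not\subset\Gamma_D$ we have
\begin{equation}\label{eq:RF}
 \en{\cR\omega|_F}\lesssim\|\omega\|_T .
\end{equation}
To see this, let $p\in\PP^k(T,\RR^d)$ with $p|_F\in M(F)$. For each $f\in\cW_T$
in $F$, let $\xi_f$ be parallel to an edge that joins a vertex of $f$ to the
vertex opposite to $F$, with $\xi_f\cdot n_F=1$. The traction of
$\tau=\sum_{f\subset F}\pi_fp\otimes\xi_f$ on $F$ equals $p$ on $\partial F$, and
it vanishes on the other facets. So
$|(\cR\omega,p)_F|\lesssim\|\omega\|_T\|p\|_T$. An affine change of variables
fixing $F$ gives the same bound for polynomials on the neighboring element, and
Lemma \ref{lem:dual} yields \eqref{eq:RF}.

\begin{lemma}\label{lem:local}
Every $g\in M(\partial T)$ can be written as $g=r+\Pi_Mv+\cR\omega$ with a rigid
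motion $r$, $v\in H^1(T,\RR^d)$ and $\omega\in X^\perp(T)$, where $\omega=0$ if
$k<k_0$, and
\[
 \|v\|_{1,T}+\|\Pi^k_\perp\omega\|_T+k^{-1/2}\|\omega\|_T\lesssim|g|_T .
\]
\end{lemma}
\begin{proof}
The space $Z(T)$ is the annihilator of $\PP^{k-1}(T,\KK)$ in $Y(T)$. By Lemma
\ref{lem:dual} there are $\sigma\in Z(T)$ with $\|\sigma\|_T\sim|g|_T$ and
$\eta\in\PP^{k-1}(T,\KK)$ such that
\begin{equation}\label{eq:rep}
 (\tau n,g)_{\partial T}=(\sigma+\eta,\tau)_T\qquad\forall\tau\in Y(T).
\end{equation}
We claim that $\eta=\eta_0+c+\omega$ with $c\in\KK$, $\omega\in X^\perp(T)$ and
$\|\eta_0\|_T\lesssim\|\sigma\|_T$.

If $k\ge k_0$, let $\eta_0$ be the projection of $\eta$ onto the elements of $X(T)$
with mean zero, whose orthogonal complement is $\KK+X^\perp(T)$. Testing
\eqref{eq:rep} with the field $\rho$ that Lemma \ref{lem:bubble} assigns to
$\eta_0$ gives
$\|\eta_0\|_T^2=(\eta,\rho)_T=-(\sigma,\rho)_T\lesssim\|\sigma\|_T\|\eta_0\|_T$.
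Moreover $\Pi^k_\perp\omega=-\Pi^k_\perp\eta_0$, and Lemma \ref{lem:top}(a) gives
$\|\omega\|_T^2=(\omega,\omega')_T\lesssim k^{1/2}\|\Pi^k_\perp\omega\|_T\|\omega\|_T$.

If $k<k_0$, we test with $\rho=\curl((\curl\eta)\mathbf b)$ as in \cite{CGG}, where
$\mathbf b=\prod_a\lambda_a$ for $d=2$ and
$\mathbf b=\sum_a(\prod_{b\ne a}\lambda_b)\nabla\lambda_a\otimes\nabla\lambda_a$
for $d=3$. This field lies in $Y(T)$ and has zero traction. As the degree is
bounded and $\eta$ is skew-symmetric,
$(\eta,\rho)_T\sim\|\curl\eta\|_T^2\sim\|\nabla\eta\|_T^2$ and
$\|\rho\|_T\lesssim\|\nabla\eta\|_T$. So $c=\Pi^0\eta$ and $\omega=0$ prove the claim.

Now let $r=cx+c'$ and $g'=g-r-\cR\omega$, with $c'\in\RR^d$ chosen so that $g'$
has mean zero. Then $(\tau n,g')_{\partial T}=(\sigma+\eta_0,\tau)_T$ on $Y(T)$.
For $t\in M(\partial T)$, apply \eqref{eq:ext} row by row to $t$ minus its mean.
This gives $|(g',t)_{\partial T}|\lesssim\|\sigma\|_T\|t\|_{-1/2,\partial T}$. By
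the Hahn--Banach theorem $g'=\Pi_Mv$ for some $v$ with
$\|v\|_{1,T}\lesssim\|\sigma\|_T$.
\end{proof}

Whether the factor $k^{-1/2}$ is felt globally depends on the mesh. For a vertex
$a$, let $\cS_a$ be the space of families $(\rho_T)_{T\ni a}$ in $\MM$ such that,
on the facets containing $a$, the traction is continuous in the interior and
vanishes on $\Gamma_N$. With Euclidean norms, we define
\begin{equation}\label{eq:Theta}
 \Theta_a=\min_{\substack{\omega_T\in\KK\\|(\omega_T)|=1}}\
 \max_{\substack{(\rho_T)\in\cS_a\\|(\rho_T)|\le1}}\ \sum_{T\ni a}\omega_T:\rho_T,
 \qquad\Theta=\min_a\Theta_a,\qquad\Lambda=\min\{k,\Theta^{-2}\},
\end{equation}
where $\Lambda=k$ if $\Theta=0$. Note that $\Theta\le1$.

\begin{remark}\label{rem:mesh}
Suppose the facets around an interior ridge lie in two hyperplanes with normals
$n_1,n_2$. For $\rho\in\cS_a$, $a$ a vertex of the ridge, the alternating sums of
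$n_1\cdot\rho_Tn_2$ and of $n_2\cdot\rho_Tn_1$ over the four adjacent elements
vanish. Hence $\Theta=0$. This happens on criss-cross meshes, and at the
diagonal of every interior square of the Kuhn mesh (six tetrahedra per cube).

On a barycentric refinement $\Theta\sim1$. Indeed, each $T\ni a$ is one of the
elements $T_1,\dots,T_d$ around an edge at $a$ that is interior to a macro
element. Let $t_1,\dots,t_d$ be their other edge vectors at $a$, with $t_i$ not
in $T_i$; they form a basis. For $y\in\RR^d$ and $i\neq j$, the family with
$\rho_{T_i}=y\otimes t_j$, $\rho_{T_j}=-y\otimes t_i$ and zero otherwise lies in
$\cS_a$. So the maximum in \eqref{eq:Theta} controls $w_{ijl}-w_{jil}$, where
$w_{ijl}=t_l\cdot\omega_{T_i}t_j=-w_{ilj}$. A tensor that is symmetric in its
first two indices and antisymmetric in its last two is zero. Hence the maximum
controls $w$.
\end{remark}

\begin{lemma}\label{lem:global}
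For $g\in M_h$ there are $\bar u\in\bar V_h$, $v_T\in H^1(T,\RR^d)$ and
$\omega_T\in X^\perp(T)$, with $\omega_T=0$ if $k<k_0$, such that
\begin{gather}
 g-\bar u=\Pi_Mv_T+\cR\omega_T\quad\text{on each }\partial T,\label{eq:split}\\
 \|\eps(\bar u)\|_\Omega^2+\sum_T\big(\|v_T\|_{1,T}^2+\|\Pi^k_\perp\omega_T\|_T^2\big)
 +\sum_F\|\jump v\|_{j,F}^2\lesssim\en g^2,\label{eq:good}\\
 \sum_T\|\omega_T\|_T^2\lesssim\Lambda\en g^2 .\label{eq:bad}
\end{gather}
\end{lemma}
\begin{proof}
Take $r_T,v_T,\omega_T$ from Lemma \ref{lem:local}. Since $\jump g=0$, we have
$\jump r+\Pi_M\jump v+\jump{\cR\omega}=0$ on each facet. We test this with
$\jump r$ if $k<k_0$, and with $\jump r\prod_{a\in F}\lambda_a$ otherwise. The
ridge functions drop out, and $\|\jump r\|_F\lesssim\|\jump v\|_F$. Let $\bar u(a)$
be zero on $\overline\Gamma_D$ and the average of the $r_T(a)$ elsewhere. Summing
jumps around each vertex gives
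$\sum_T\|r_T-\bar u\|_{1,T}^2\lesssim\en g^2$, which also bounds
$\|\eps(\bar u)\|_\Omega^2$. Replacing $v_T$ by $v_T+r_T-\bar u$ gives
\eqref{eq:split}, and now
\begin{equation}\label{eq:jumps}
 \Pi_M\jump v=-\jump{\cR\omega}\in M_{\partial F}(F).
\end{equation}
Lemma \ref{lem:jump} thus bounds the last sum in \eqref{eq:good}; for $k<k_0$
that bound is trivial.

For \eqref{eq:bad}, the bound with $k$ in place of $\Lambda$ is part of Lemma
\ref{lem:local}. It remains to bound $\zeta_T=\Pi^{k-1}\omega_T$ when $k\ge k_0$
and $\Theta>0$. Then $\skw$ maps $\cS_a$ onto $\prod_{T\ni a}\KK$, with a linear
right inverse $L_a$ of norm at most $\Theta^{-1}$. Fix $f\in\cW$ and a vertex $a$
of $f$. For $T'\supset f$, Lemma \ref{lem:pi}(b) lets us read $\pi_f\zeta_{T'}$ as
a continuous function on $\Omega$, supported on the elements containing $f$. For
other $T'$ we set $\pi_f\zeta_{T'}=0$. Define
\[
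 \rho_f(x)=\Big(L_a\big[(\pi_f\zeta_{T'}(x))_{T'\ni a}\big]\Big)_T\qquad\text{for }x\in T\ni a,
\]
and $\rho_f=0$ elsewhere. The field $\rho=\sum_f\rho_f$ has piecewise degree $k-1$,
its traction is continuous and vanishes on $\Gamma_N$, and
$\|\rho\|_\Omega\lesssim\Theta^{-1}\|\zeta\|_\Omega$. On $T$ we have
$\skw\rho=\sum_f\pi_f\zeta_T$, which equals $\zeta_T$ modulo $X(T)$. By
\eqref{eq:R}, \eqref{eq:jumps} and \eqref{eq:good},
\[
 \|\zeta\|_\Omega^2=\sum_T(\omega_T,\rho)_T=\sum_T(\cR\omega_T,\rho n)_{\partial T}
 =-\sum_F(\jump v,\rho n)_F\lesssim\Theta^{-1}\en g\|\zeta\|_\Omega .\qedhere
\]
\end{proof}

\section{Preconditioning framework}\label{sec:frame}

Let $C$ be a symmetric positive definite operator on $\bar V_h$ with
$\|\bar u\|_C\sim\|\eps(\bar u)\|_\Omega$, and let $E:\bar V_h\to M_h$ be the
restriction to the facets. For a family $\cB$ of subspaces $V\subset M_h$, with
inclusions $I_V$, the additive ASP is
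\[
 \hat A^{-1}=\sum_{V\in\cB}I_V(I_V^*A^\partial I_V)^{-1}I_V^*+EC^{-1}E^* .
\]
We use three kinds of blocks.
\begin{itemize}
\item The facet blocks $M(F)$, $F\not\subset\Gamma_D$.
\item For $f\in\cW$, the block $M_f=\prod M_f(F)$, where the product is over the
facets $F\supset f$ not in $\Gamma_D$. Each factor has dimension $d$ if $f$ is a
vertex and $3k+1$ if $f$ is an edge.
\item For each ridge $e$ that lies in no facet of $\Gamma_D$, a block $D_e$. We
identify all facets containing $e$ with one of them, $F_e$, by the affine maps
that fix $e$ pointwise. Then $D_e$ consists of the functions that equal
$\Pi_M\psi$ on all these facets, for \emph{one} $\psi\in\PP^k(F_e,\RR^d)$, and
vanish on the others.
\end{itemize}
Admitting all $\psi\in L^2(F_e,\RR^d)$ gives the same space $D_e$. Its dimension
is at most $d\dim\PP^k(F)=(1+O(1/k))\dim M(F)$, regardless of the number of
facets at $e$. Conforming functions that depend only on the hat functions of a
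subsimplex play a similar role in \cite{SMPZ,FW}.

Let $\cB_0$ consist of the blocks of the first kind, $\cB_1$ of the first two
kinds and $\cB_2$ of all three. Let $\kappa_i$ be the condition number of
$\hat A^{-1}A^\partial$ for $\cB=\cB_i$. The choice $\cB_0$ gives the preconditioner
of \cite[Theorem 3]{KLS}. In all three cases the largest eigenvalue is at least
one, and it is bounded by finite overlap and \eqref{eq:H1}. The standard formula
for the smallest eigenvalue, see \cite{Xu}, thus gives
\begin{equation}\label{eq:kappa}
 \kappa_i\sim\sup_{0\ne g\in M_h}\frac1{\en g^2}
 \inf\Big\{\|\eps(\bar u)\|_\Omega^2+\sum_{V\in\cB_i}\en{g_V}^2:\
 g=\bar u+\sum_{V\in\cB_i}g_V,\ g_V\in V\Big\}.
\end{equation}
Inserting $\hat A$ into the block factorization of $A$, as in \cite{KLS}, only
adds the eigenvalue one. The results below therefore also hold for the
resulting preconditioners of $A$.

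\section{Preconditioners for $A$}\label{sec:main}

\subsection{The facet block smoother}

\begin{theorem}\label{thm:sharp}
For all $k\ge2$ there holds
\[
 \min\{k,\Theta^{-2}\}\lesssim\kappa_0\lesssim(\log k)^2+\min\{k,\Theta^{-2}\}.
\]
If the mesh has an interior ridge, then $\kappa_0\sim(\log k)^2+\min\{k,\Theta^{-2}\}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} For each facet fix an adjacent element $T(F)$. By
\eqref{eq:split}, $g=\bar u+\sum_{F\not\subset\Gamma_D}g_F$ with
$g_F=(\Pi_Mv_T+\cR\omega_T)|_F$ and $T=T(F)$. From \eqref{eq:facet} and
\eqref{eq:RF} we get $\en{g_F}\lesssim\log k\,\|v_T\|_{1,T}+\|\omega_T\|_T$.
Now use \eqref{eq:good}, \eqref{eq:bad} and \eqref{eq:kappa}.

Both lower bounds rest on one observation. Let $\sigma\in\PP^{k-1}(T,\MM)$ be
symmetric and divergence-free, so that $\sigma\in Z(T)$, and let $\sigma n$ be
orthogonal to $\PP^1(F,\RR^d)$ on a facet $F\subset T$. In any decomposition
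$g=\bar u+\sum g_{F'}$ we have $(\sigma n,g_F)_F=(\sigma n,g)_F$. Lemma
\ref{lem:dual} and \eqref{eq:kappa} give
\begin{equation}\label{eq:lower}
 \kappa_0\gtrsim\frac{(\sigma n,g)_F^2}{\|\sigma\|_T^2\,\en g^2}.
\end{equation}
As $\kappa_0\ge1$, we may assume that $k$ is large.

\emph{The bound $\kappa_0\gtrsim\Lambda$.} We may also assume that $\Theta$ is
small. Let $a$ and $(\omega_T)$ attain the minima in \eqref{eq:Theta}. Write
$\omega_T=\sum_Fc_{T,F}\otimes n_{T,F}$ with the outer normals of the $d$ facets of
$T$ at $a$. Then $\omega_T:\rho=\sum_Fc_{T,F}\cdot\rho n_{T,F}$ for $\rho\in\MM$.
Testing with elements of $\cS_a$ whose traction vanishes on all facets at $a$
but one shows that $|c_{T,F}-c_{T',F}|\lesssim\Theta$ on interior facets and
$|c_{T,F}|\lesssim\Theta$ on $\Gamma_D$. Put $c_F=0$ on $\Gamma_D$ and
$c_F=c_{T(F),F}$ otherwise, and define $g\in M_a$ by
$(g,t)_F=c_F\cdot t(a)$ for $t\in M(F)$, $F\ni a$. Then
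\begin{equation}\label{eq:mode}
 (\tau n,g)_{\partial T}=\omega_T:\tau(a)+O(\Theta|\tau(a)|)\qquad\forall\tau\in Y(T),\ T\ni a.
\end{equation}
For $\tau\in Z(T)$, \eqref{eq:inv} gives $|\tau(a)|\lesssim k^d\|\tau\|_T$. As
$\skw\tau\in\PP^k_\perp$, \eqref{eq:inv} on a facet and \eqref{eq:iso} give
$|\skw\tau(a)|\lesssim k^{d-1/2}\|\tau\|_T$. Hence
\begin{equation}\label{eq:modeen}
 \en g^2\lesssim k^{2d}(k^{-1}+\Theta^2)\lesssim k^{2d}/\Lambda .
\end{equation}
Since $\Theta$ is small, $|c_F|\sim1$ for some $F\subset T$. Choose orthonormal
$\xi_1,\xi_2$ whose span contains $n$ and $c_F$, and a symmetric matrix $S$ with
range in this span, $Sn=c_F$ and $|S|\lesssim1$. With
$\Xi=\xi_1\otimes\xi_2-\xi_2\otimes\xi_1$ and $y=x-a$, consider the Airy stress
\[
 \sigma=\Xi\,\nabla^2\big(\tfrac12(\Xi y)\cdot S(\Xi y)\,N(s_a)\big)\,\Xi^T .
\]
It is symmetric and divergence-free, $\sigma(a)=S$, and
$|\sigma|\lesssim(1+k^2s_a)^{-4}$ by \eqref{eq:N}. So $\|\sigma\|_T\lesssim k^{-d}$
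and $\int_F|\sigma|\lesssim k^{2-2d}\le k^{-d}$. The fields $q\,\xi\otimes\xi$,
with $\xi$ an edge of $T$ leaving $F$ and $q$ affine and constant along $\xi$, are
divergence-free, and their tractions span $\PP^1(F,\RR^d)$. Subtracting such
fields of size $O(k^{-d})$ makes $\sigma n$ orthogonal to $\PP^1(F,\RR^d)$. Then
$(\sigma n,g)_F=|c_F|^2+O(k^{-d})$, and \eqref{eq:lower} and \eqref{eq:modeen}
give $\kappa_0\gtrsim\Lambda$.

\emph{The bound $\kappa_0\gtrsim(\log k)^2$.} Let $e\subset F\subset T$ with $e$ an
interior ridge. Let $\xi$ join the two vertices of $T$ outside $e$, and put
$b_e=\prod_{a\in e}\lambda_a$, $m=\lfloor\sqrt k/2\rfloor$ and $L=\log m$. Define
\[
 \chi(s)=\min\{1,\max\{0,-\log(ms)/L\}\},\qquad v=\chi(s_e)\,b_e\,\xi,\qquad g=\Pi_Mv .
\]
Then $g\in M_h$, and \eqref{eq:H1} gives
$\en g^2\lesssim\int_0^1(\chi'^2+\chi^2)s\,ds\lesssim1/L$.

The polynomial $\phi_n(s)=(1-(1-s)^n)^2/s$ satisfies
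$0\le\phi_n\le\min\{n^2s,1/s\}$, and it differs from $s^{-1}1_{(1/n,1)}$ by $O(1)$
in $L^1(0,1)$. Hence $\phi_{m^2}-2\phi_m$ differs by $O(1)$ in $L^1$ from
$s^{-1}(1_{(m^{-2},m^{-1})}-1_{(m^{-1},1)})$, and its integral against any fixed
polynomial is $O(1)$. So there are $\alpha,\beta=O(1)$ such that
\[
 \phi=\phi_{m^2}-2\phi_m+s(\alpha+\beta s)\qquad\text{satisfies}\qquad
 \int_0^1\phi\,q\,(1-s)^{2d-3}\,ds=0\quad\forall q\in\PP^1 .
\]
Let $\sigma=\phi(s_e)\,b_e\,\xi\otimes\xi$ on $T$. It has degree less than $k$, and
it is divergence-free because $s_e$ and $b_e$ are constant along $\xi$.
Integrating over the level sets of $s_e$ shows that $\sigma n$ is orthogonal to
$\PP^1(F,\RR^d)$ and that
\[
 \|\sigma\|_T^2\lesssim\int_0^1\phi^2s\,ds\lesssim L,\qquad
 |(\sigma n,g)_F|\sim\Big|\int_0^1\phi\chi(1-s)^{3d-4}\,ds\Big|=\frac L2+O(1).
\]
Now \eqref{eq:lower} gives $\kappa_0\gtrsim L^2$.
\end{proof}

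The constant $\gamma$ of \cite{KLS} is the smallest number such that, for all
$(u,\hat u)\in V_h\times\hat V_h$,
\[
 \|(u,\hat u)\|_{\eps,h}^2:=\sum_T\Big(\|\eps(u)\|_T^2+\sum_{F\subset T}\|\Pi^{k-1}(u-\hat u)_t\|_{j,F}^2\Big)
 \le\gamma\,\en{u_nn+\hat u}^2 .
\]

\begin{corollary}
There holds $\gamma\gtrsim\min\{k,\Theta^{-2}\}$, and hence
$\kappa_0\lesssim\gamma+(\log k)^2$. If $\Theta=0$, then $\gamma\gtrsim k$ and
$\kappa_0\sim k$.
\end{corollary}
\begin{proof}
For $g=u_nn+\hat u$ and $\tau\in Y(T)$ we have
$(\tau n,g)_{\partial T}=(\tau,\nabla u)_T-(\tau_{nt},\Pi^{k-1}(u-\hat u)_t)_{\partial T}$.
If $\skw\tau$ has mean zero, Korn's inequality bounds this by a constant times
$\|\tau\|_T$ times the local part of $\|(u,\hat u)\|_{\eps,h}$. In particular
$\gamma\gtrsim1$, so let $k$ be large and $\Theta$ small. Take $g$ from
\eqref{eq:mode} and $T$ with $|\omega_T|\sim1$. With $U=N(s_a)(x-a)$, the field
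$(d-1)^{-1}\omega_T((\div U)I-(\nabla U)^T)$ lies in $Y(T)$, equals $\omega_T$ at
$a$ and has norm $O(k^{-d})$. Let $\tau$ be this field minus its mean. Then
\eqref{eq:mode} gives $(\tau n,g)_{\partial T}\gtrsim1$, so
$\|(u,\hat u)\|_{\eps,h}\gtrsim k^d$. Compare with \eqref{eq:modeen}.
\end{proof}

\subsection{A preconditioner that is uniform in the degree}

\begin{theorem}\label{thm:uniform}
For all $k\ge2$, and independently of $\Theta$, there holds
\[
 \kappa_1\lesssim(\log k)^2\qquad\text{and}\qquad\kappa_2\lesssim1 .
\]
If the mesh has an interior ridge, then $\kappa_1\sim(\log k)^2$.
\end{theorem}
\begin{proof}
In the last part of the proof of Theorem \ref{thm:sharp}, $\sigma n$ vanishes on
$\partial F$. It is thus orthogonal on $F$ to all blocks $M_f$, and the same
argument gives $\kappa_1\gtrsim(\log k)^2$. For $k<k_0$ the upper bounds follow
from Theorem \ref{thm:sharp}. Let $k\ge k_0$, split $g$ as in Lemma
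\ref{lem:global}, and write
\[
 g=\bar u+y+z,\qquad y|_F=\Pi_Mv_{T(F)},\quad z|_F=\cR\omega_{T(F)}\quad(F\not\subset\Gamma_D).
\]

\emph{Decomposition of $z$.} For $F\subset T$ let
$P_F=\PP^k(T)n_F+\PP^{k-1}(T,\RR^d)$. This space is invariant under all $\pi_f$,
and its traces on $F$ make up $M(F)$. For $w\in M_{\partial F}(F)$ define
$w_f\in M(F)$ by
\[
 (w_f,p)_F=(w,\pi_fp)_F\qquad\forall p\in P_F .
\]
By Lemma \ref{lem:pi} the right hand side depends only on $p|_f$ and not on $T$,
and it vanishes if $f\not\subset F$. So $w_f\in M_f(F)$ and $w=\sum_fw_f$.
Applying this on every facet gives $z=\sum_{f\in\cW}z_f$ with $z_f\in M_f$.

We estimate $|z_f|_T$ for $T\supset f$; it is zero on all other elements. By
\eqref{eq:jumps}, on each $F\subset T$ the difference $w=z-\cR\omega_T$ is either
zero or $\pm\Pi_M\jump v$. Let $\tau\in Z(T)$. There is a $p_F\in P_F$ with
$p_F=\tau n$ on $F$ and $\|p_F\|_T\lesssim\|\tau\|_T$. Indeed, the part in
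$\PP^k_\perp(T)$ of a tangential component of $\tau n_F$ has a trace in
$\PP^{k-1}(F)$, and by \eqref{eq:iso} it can be replaced by an element of
$\PP^{k-1}_\perp(T)$ with the same trace and comparable norm. Hence
\[
 |(w_f,\tau n)_F|=|(w,\pi_fp_F)_F|\lesssim\|\jump v\|_{j,F}\|\tau\|_T .
\]
Next, $\pi_fp_F=(\pi_f\tau)n_F$ on $\partial F$. By \eqref{eq:R} and Lemma
\ref{lem:top}(b) with $\zeta=\skw\tau$,
\[
 ((\cR\omega_T)_f,\tau n)_{\partial T}=(\omega_T,\pi_f\zeta)_T=(\Pi^k_\perp\omega_T,\zeta_f)_T
 \lesssim\|\Pi^k_\perp\omega_T\|_T\|\tau\|_T .
\]
Lemma \ref{lem:dual} and \eqref{eq:good} give $\sum_f\en{z_f}^2\lesssim\en g^2$.
Splitting $y$ into its facet parts and using \eqref{eq:facet} proves
$\kappa_1\lesssim(\log k)^2$.

\emph{Decomposition of $y$.} Fix a ridge $e$, identify the facets containing it
as in the definition of $D_e$, and set
\[
 \psi^e_{T,F}=(\vartheta_ev_T)|_F\quad(e\subset F\subset T),\qquad
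 \delta_e^2=\sum_{T\supset e}\|v_T\|_{1,T}^2+\sum_{F\supset e}\|\jump v\|_{j,F}^2 .
\]
We claim that for each such pair $(T,F)$ and each $T'\supset e$ there is a
function on $T'$, with $H^1$ norm $O(\delta_e)$, whose trace is $\psi^e_{T,F}$ on
both facets of $T'$ at $e$ and zero on the others. To construct it, bisect $T'$
through $e$ and the midpoint of the opposite edge. Map each half affinely onto
$T$, fixing $e$ and sending the midpoint to the vertex opposite to $F$. The two
maps agree on the interface and preserve $\lambda_a$ for $a\in e$. By Lemma
\ref{lem:mult}, the pullback of $\vartheta_ev_T$ has the required properties.

Taking $T'=T$ and subtracting this function from $\vartheta_ev_T$ gives, for the
two facets $F,F'$ of $T$ at $e$,
\begin{equation}\label{eq:step1}
 \|\psi^e_{T,F'}-\psi^e_{T,F}\|_{H^{1/2}_{00}}\lesssim\delta_e .
\end{equation}
Lemma \ref{lem:mult}, applied to $\jump v$, gives
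\begin{equation}\label{eq:step2}
 \|\psi^e_{T,F}-\psi^e_{T',F}\|_{j,F}\lesssim\delta_e\quad(F=T\cap T'),\qquad
 \|\psi^e_{T,F}\|_{j,F}\lesssim\delta_e\quad(F\subset\Gamma_D).
\end{equation}
If $e$ lies in a facet of $\Gamma_D$, put $\psi^e=0$ and $y_e=0$. Otherwise let
$\psi^e$ be any one of the $\psi^e_{T,F}$, and let $y_e\in D_e$ be the function
it generates. The claim and \eqref{eq:H1} give $\en{y_e}\lesssim\delta_e$.

Going around $e$, each $\psi^e_{T(F),F}-\psi^e$ is a sum of boundedly many terms
of the types \eqref{eq:step1} and \eqref{eq:step2}. Since the $\vartheta_e$ sum to
one, the restriction of $y-\sum_ey_e$ to $F\not\subset\Gamma_D$ is
\[
 y_F=\sum_{e\subset F}\Pi_M\big(\psi^e_{T(F),F}-\psi^e\big).
\]
By \eqref{eq:facet}, $\en{y_F}\lesssim\sum_{e\subset F}\delta_e$, and by
\eqref{eq:good}, $\sum_e\delta_e^2\lesssim\en g^2$. Inserting
$g=\bar u+\sum_Fy_F+\sum_fz_f+\sum_ey_e$ into \eqref{eq:kappa} proves
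$\kappa_2\lesssim1$.
\end{proof}

\section{Conclusions}

The condition number of the additive facet block ASP has two sources of growth.
Cutting along the ridges costs $(\log k)^2$. Weak symmetry costs
$\min\{k,\Theta^{-2}\}$, which is linear in $k$ on common structured meshes. The
blocks $M_f$ remove the second contribution, and the blocks $D_e$ then remove the
first. The constants have not been quantified and we have carried out no
computations, so the degree from which the additional blocks pay off remains to
be determined.

\appendix

\section{Interpolation}\label{app:int}

Let $\varrho\in C_0^\infty(T)$ have integral one, obtained from a fixed function
on the reference element. For $f\in\cW_T$ or $f=\emptyset$ we use the averages of
\cite{FW}, with a smooth weight:
\[
 \cA_fp(x)=\int_T\varrho(y)\,p\Big(\sum_{a\in f}\lambda_a(x)a+s_f(x)y\Big)dy .
\]
For $p\in\PP^n(T)$ this is a polynomial of degree $n$ in the $\lambda_a$, $a\in f$,
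and it equals $p$ on $f$. The argument $z$ of $p$ satisfies
$s_f(z)=s_f(x)s_f(y)$. So the kernel of $\cA_f$ is $O(s_f(x)^{-d})$ and is
supported where $|x-z|\lesssim s_f(x)\sim s_f(z)$. By Schur's test, $\cA_f$ is
bounded on $L^2(T)$. This holds for any fixed weight in $C_0^\infty(T)$.

\begin{proof}[Proof of Lemma \ref{lem:pi}]
Let $m=\lfloor k/32\rfloor$ and define $\varphi\in\PP^{m-1}$ by
$\varphi(\sin^2t)=\sin^2(mt)/(m\sin t)^2$. Then $\varphi(0)=1$ and
$0\le\varphi\le\min\{1,(m^2s)^{-1}\}$, and Markov's inequality gives
$|\varphi^{(j)}|\lesssim m^{2j}$. Hence
$s^j|(\varphi^8)^{(j)}|\lesssim(1+m^2s)^{2j-8}$ for $j\le2$. With
$N_0=(1-s)^2\varphi^8$, the polynomial $N=N_0(2-N_0)$ satisfies \eqref{eq:N}; the
last estimate there follows by integration, since $2j+d<8$.

The operators $\pi_a$ are bounded by \eqref{eq:inv} and \eqref{eq:N}. For $d=3$ and
$e=[a,b]$, let $q=p-\sum_c\pi_cp$, summing over all vertices of $T$, and define as
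in \cite{FW}
\[
 \pi_ep=\cA_eq-\frac{s_e}{s_a}\cA_aq-\frac{s_e}{s_b}\cA_bq+s_e\cA_\emptyset q .
\]
Since $q(a)=0$, $\cA_aq$ is divisible by $s_a$, and likewise for $b$. So $\pi_ep$ is
a polynomial in $\lambda_a,\lambda_b$ of degree at most $\max\{1,\deg q\}$. It
equals $q$ on $e$, and the terms cancel in pairs where $\lambda_a=0$ or
$\lambda_b=0$. Boundedness follows from $0\le s_e\le\min\{s_a,s_b\}$.
\end{proof}

\section{Trace estimates}\label{app:trace}

Here and in Appendix \ref{app:skew} we reduce tetrahedra to triangles by slicing.
Let $d=3$, let $a$ be a vertex of $T$ and $\Delta$ the opposite facet. Write
$x=a+s(\theta-a)$ with $s=s_a$ and $\theta\in\Delta$. Expanding into homogeneous
parts around $a$ gives
\begin{equation}\label{eq:slice}
 \PP^m(T)=\Big\{\sum_{n\le m}s^np_n(\theta):p_n\in\PP^n(\Delta)\Big\},\qquad
 \|p\|_T^2\sim\int_0^1s^2\|p(s,\cdot)\|_\Delta^2\,ds .
\end{equation}
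So a linear operator on $\Delta$ that preserves \emph{every} degree also preserves
degrees on $T$ when it is applied slice by slice. For $d=2,3$ define
$\|t\|_{*,F}=\sup_v(t,v)_F/\|v\|_{1,T}$, so that
$|(t,w)_F|\lesssim\|t\|_{*,F}\|w\|_{1/2,F}$. If $d=3$, $a\in F$, and
$\Gamma=F\cap\Delta$ is regarded as a facet of $\Delta$, then
\begin{equation}\label{eq:slice2}
 \|t\|_{*,F}^2\lesssim\int_0^1s^2\|t(s,\cdot)\|_{*,\Gamma}^2\,ds .
\end{equation}
Indeed,
$|(t,v)_F|\lesssim\int_0^1s\|t(s,\cdot)\|_{*,\Gamma}\|v(s,\cdot)\|_{1,\Delta}\,ds$, and
\[
 \int_0^1\|v(s,\cdot)\|_{1,\Delta}^2\,ds\lesssim\|v/s_a\|_T^2+\|\nabla v\|_T^2\lesssim\|v\|_{1,T}^2
\]
by Hardy's inequality in three dimensions. Finally, the approximation estimate
$\|w-\Pi^nw\|_F\lesssim(n+1)^{-1}\|w\|_{1,F}$ and real interpolation give
\begin{equation}\label{eq:jackson}
 \sum_{n\ge0}(n+1)\|\Pi^n_\perp w\|_F^2\lesssim\|w\|_{1/2,F}^2 .
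\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
It suffices to bound $(\tau\cdot n,v)_F$ in terms of $\|v\|_{1,T}$ for smooth $v$.
Let $c$ be the vertex opposite to $F$ and
$\psi=\prod_{a\in F}\lambda_a/(\lambda_a+\lambda_c)$. This function is one on $F$
and zero on the other facets, and $|\nabla\psi|\lesssim\sum_{e\subset F}1/s_e$.
With $l_e=\log(2/s_e)$,
\[
 |(\tau\cdot n,v)_F|=|(\tau,\nabla(\psi v))_T|
 \lesssim\|\tau\|_T\|\nabla v\|_T+\sum_{e\subset F}\|l_e\tau\|_T\,\|v/(s_el_e)\|_T .
\]
The logarithmic Hardy inequality in the planes normal to $e$, applied to an
extension of $v$, gives $\|v/(s_el_e)\|_T\lesssim\|v\|_{1,T}$. Where
$s_e\ge k^{-2d}$ we have $l_e\lesssim\log k$. On the rest of $T$ the $L^2$ norm of
$l_e$ is $O(k^{-2d}\log k)$, and $|\tau|\lesssim k^d\|\tau\|_T$. Hence
$\|l_e\tau\|_T\lesssim\log k\,\|\tau\|_T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
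We first show that for $p\in\PP^{k-1}(T)$ there is a $t\in\PP^{k-1}(F)$ with
\begin{equation}\label{eq:J}
 t=p\text{ on }\partial F,\qquad\|t\|_{*,F}\lesssim\|p\|_T .
\end{equation}
Let $d=2$, $F=[a,b]$, and write $\cA_ap=\alpha(s_a)$. Integration by parts shows
that $s\alpha'(s)$ is an average of the same form, with weight
$-\div(\varrho(y)(y-a))$. Therefore
\[
 \|\alpha(s_a)\|_T+\|s_a\alpha'(s_a)\|_T+|\alpha(1)|+|\alpha'(1)|\lesssim\|p\|_T .
\]
As $\lambda_b\le s_a$, the function $\psi=\lambda_b(\alpha(s_a)-\alpha(1))$ satisfies
$\|\nabla\psi\|_T\lesssim\|p\|_T$, and it vanishes on $\partial T\setminus F$. Let
$t_a=(s\alpha)'(s_a)$ on $F$. Then $t_a-\alpha(1)$ is a constant multiple of the
normal trace of $\curl\psi$, so $\|t_a\|_{*,F}\lesssim\|p\|_T$. Also $t_a(a)=p(a)$
and $|t_a(b)|\lesssim\|p\|_T$. With $t_b$ defined in the same way,
\[
 Jp=t_a+t_b-t_a(b)\lambda_b-t_b(a)\lambda_a
\]
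satisfies \eqref{eq:J}. Since $J1=1$, $J$ maps $\PP^n(T)$ to $\PP^n(F)$ for every
$n\ge0$.

Let $d=3$. On $\partial F$ we have $p=\sum_{f\subset F}\pi_fp$, so it suffices to
treat $\pi_fp$. Choose a vertex $a$ of $f$ and apply $J$ to $\pi_fp$ on each slice
around $a$. The result lies in $\PP^{k-1}(F)$ and equals $\pi_fp$ on the two edges
of $F$ at $a$. On the third edge both vanish, because $\pi_fp=0$ on $\Delta$. The
bound follows from \eqref{eq:slice} and \eqref{eq:slice2}.

By \eqref{eq:J}, $(w,p)_F=(w,t)_F\lesssim\|w\|_{1/2,F}\|p\|_T$ for all
$p\in\PP^{k-1}(T)$. Choose $p\in\PP^{k-1}_\perp(T)$ with trace $\Pi^{k-1}w$. Then
\eqref{eq:iso} gives $\|\Pi^{k-1}w\|_F\lesssim k^{-1/2}\|w\|_{1/2,F}$, and by
\eqref{eq:jackson} the same bound holds for $\|w\|_F$. Using \eqref{eq:iso} again,
$(w,p)_F\lesssim\|w\|_{1/2,F}\|p\|_T$ also for $p\in\PP^k_\perp(T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
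Multiplication by $\mu=\lambda_a$ is bounded on $H^1(T)$. For $d=3$ so is
multiplication by $\mu=\lambda_b/s_a$, by Hardy's inequality. Both are then
bounded on $H^{1/2}(F)$, so it suffices to prove the second estimate for these
two multipliers.

Let $\mu=\lambda_a$. For a polynomial $p=\sum_np_n$ with $p_n\in\PP^n_\perp(T)$, let
$p_n'\in\PP^n_\perp(T)$ have the trace $\Pi^n(\mu p_n|_F)$ on $F$, and set
$Gp=\sum_np_n'$. The operator $G$ preserves every degree. On $F$ we have
$\mu p_n-p_n'\in\PP^{n+1}_\perp(F)$, with norm at most $\|p_n\|_F$. So
\eqref{eq:iso} and \eqref{eq:jackson} give
\begin{equation}\label{eq:G}
 \|Gp\|_T\le\|p\|_T,\qquad\|\mu p-Gp\|_{*,F}\lesssim\|p\|_T .
\end{equation}
For $d=3$, $\mu=\lambda_b/s_a$ is a barycentric coordinate on each slice around $a$.
Applying the two-dimensional $G$ slice by slice and using \eqref{eq:slice2}
gives \eqref{eq:G} for this $\mu$ as well. In both cases the claim follows from
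$(\mu w,p)_F=(w,Gp)_F+(w,\mu p-Gp)_F$.
\end{proof}

\section{Skew-symmetric polynomials}\label{app:skew}

For $d=2$ we write $\zeta=q\Xi$ with a fixed $0\ne\Xi\in\KK$. Then $\zeta\in X(T)$
means that $q$ vanishes at the vertices. For $d=3$ we number the vertices
$a_0,\dots,a_3$, write $\lambda_l,s_l$ for $\lambda_{a_l},s_{a_l}$, and define
$\Xi_l\in\KK$ by $\Xi_ly=\nabla\lambda_l\times y$. These matrices span $\KK$, and
their only linear relation is $\sum_l\Xi_l=0$. So $\zeta=\sum_lq_l\Xi_l$ with
$\|q_l\|_T\lesssim\|\zeta\|_T$, and we may subtract a common polynomial from all
$q_l$. Since $n_F\times n_{F'}$ is parallel to $F\cap F'$,
\begin{equation}\label{eq:X}
 \zeta\in X(T)\iff q_i=q_j\text{ on }[a_i,a_j]\text{ for all }i\ne j .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:bubble}]
As usual for weak symmetry, see \cite[Chapter 9]{BBF}, we reduce the problem to a
divergence equation. For $\Xi\in\KK$ and a vector field $U$, the field
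\begin{equation}\label{eq:rho}
 \rho=(\div U)\Xi+(\nabla U)\Xi-\Xi(\nabla U)^T
\end{equation}
is divergence-free and $\skw\rho=(\div U)\Xi$. On a facet where $U=0$ we have
$\nabla U=\partial_nU\otimes n$ and thus $\rho n=0$.

\emph{Triangles.} On a triangle $\Delta$ there is a bounded linear right inverse
$D$ of the divergence, from the mean-free functions in $L^2(\Delta)$ to
$H^1_0(\Delta,\RR^2)$, such that $Dq\in\PP^{n+1}$ whenever $q\in\PP^n$ vanishes at the
vertices. We recall the construction, which follows \cite{LS,AP}, because we need
one operator for all $n$. By \cite{CM} there are bounded linear right inverses $R$,
with values in $H^1$ and $R\PP^n\subset\PP^{n+1}$, and $B$, with values in $H^1_0$.
Write $Rq-Bq=\curl\psi$ with mean-free $\psi\in H^2(\Delta)$. By
\cite[Theorem 3.2]{PS} there is a bounded linear operator $\mathcal L$ on
$H^2(\Delta)$ that depends only on the boundary values of $\psi$ and
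$\partial_n\psi$, reproduces them, and preserves every polynomial degree. Set
$Dq=Rq-\curl\mathcal L\psi$.

Let $q\in\PP^n$ be mean-free and vanish at the vertices; we may assume $n\ge2$. The
fields in $\PP^{n+1}$ with zero boundary values form a space of dimension $n(n-1)$,
in which the divergence has a kernel of dimension $(n-2)(n-3)/2$. Its range has
dimension $\dim\PP^n-4$, so $q=\div U$ for such a field $U$. Writing
$Rq-U=\curl\psi'$, we see that $\psi$ has, up to a constant, the boundary data of
$\psi'\in\PP^{n+2}$. Hence $Dq\in\PP^{n+1}$. Taking $U=Dq$ in \eqref{eq:rho} proves
the lemma for $d=2$.

\emph{Tetrahedra.} We subtract three polynomials in turn from all $q_l$. Each has
norm $O(\|\zeta\|_T)$ by Lemma \ref{lem:pi} and \eqref{eq:inv}.
\begin{enumerate}
\item Subtract $\sum_f\pi_fq_{i(f)}$, where $a_{i(f)}$ is a vertex of $f$. By
\eqref{eq:X}, each $q_l$ now vanishes on the three edges at $a_l$.
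\item The quadratic Taylor polynomial $Q_l$ of $q_l$ at $a_l$ is now a combination
of the products $\lambda_i\lambda_j$ with $i,j,l$ distinct. Subtract
$\sum_lN(s_l)Q_l$. As $\lambda_l^2$ divides $N(s_l)$, the $l$-th term vanishes on
all edges, and to third order at the other vertices. Afterwards $q_l=O(s_l^3)$.
\item Since $\int_T\zeta=0$, all $q_l$ have the same mean. Subtract a multiple of
$\lambda_0\lambda_1\lambda_2\lambda_3$ to make it zero.
\end{enumerate}
We now treat each $q_l\Xi_l$ separately, slicing around $a_l$. We have
$q_l=\sum_{n=3}^ks^np_n(\theta)$, where $p_n\in\PP^n(\Delta)$ vanishes at the vertices.
Let $\beta$ be the cubic bubble on $\Delta$ with mean value one, and let $m(s)$ be
the mean value of $q_l(s,\cdot)$. Define
\[
 U'=s\,D\big[q_l(s,\cdot)-m(s)\beta\big](\theta),\qquad
 U''=\mu(s)\beta(\theta)(x-a_l),\qquad\mu(s)=\int_0^1m(sr)r^2\,dr .
\]
By \eqref{eq:slice} both fields are polynomials of degree $k+1$; this is where
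$n\ge3$ is used. We have $\div U'=q_l-m\beta$ and
$\div U''=(3\mu+s\mu')\beta=m\beta$. Since $q_l$ has mean zero, $\mu(1)=0$, so
$U''$ vanishes on $\partial T$. The field $U'$ vanishes on the three facets at $a_l$
and is everywhere parallel to $\Delta$. For the normal $n$ of $\Delta$ we thus have
$(\nabla U')^Tn=0$ and $\Xi_ln=0$. Therefore \eqref{eq:rho} with $\Xi=\Xi_l$ and
$U=U'+U''$ has zero traction on all of $\partial T$, and $\skw\rho=q_l\Xi_l$.

Apart from $\div U=q_l$, the field $\rho$ contains only derivatives of $U$ parallel
to $\Delta$. Those of $U'$ are bounded in $L^2(T)$ by a constant times $\|q_l\|_T$,
by the continuity of $D$ on each slice. Those of $U''$ are $O(|\mu|)$, and
Minkowski's inequality gives
$\int_0^1\mu^2s^2\,ds\le\int_0^1m^2s^2\,ds\lesssim\|q_l\|_T^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:top}]
\emph{Vertex values on a triangle.} The Jacobi polynomial
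$P_n^{(1,0)}(2\lambda_a-1)$ lies in $\PP^n_\perp(\Delta)$. It equals $n+1$ at $a$ and
$(-1)^n$ on the opposite side, so its norm is of order $n^{-1/2}$ by
\eqref{eq:iso}. For $n\ge2$ the matrix of vertex values of these three functions is
diagonally dominant, with an inverse of norm at most $1/(n-1)$. So any three vertex
values are attained by some $h\in\PP^n_\perp(\Delta)$ with
\begin{equation}\label{eq:tri}
 \|h\|_\Delta\lesssim n^{-3/2}\max_a|h(a)| .
\end{equation}
Together with \eqref{eq:inv} this proves (a) for $d=2$. Conversely,
\eqref{eq:inv} on a side and \eqref{eq:iso} give
$|h(a)|\lesssim n^{3/2}\|h\|_\Delta$ for all $h\in\PP^n_\perp(\Delta)$.

\emph{One edge of a tetrahedron.} Let $e=[a_l,a_i]$. We claim:
\begin{itemize}
\item[$(*)$] If $p\in\PP^k_\perp(T)$ and $p|_e$ has a double zero at $a_l$, there is
a $p'\in\PP^k_\perp(T)$ with $\|p'\|_T\lesssim\|p\|_T$ that equals $p$ on $e$ and
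vanishes on the other two edges at $a_l$.
\end{itemize}
Slicing around $a_l$, we have the classical orthogonal decomposition
\[
 p=\sum_{n=0}^ks^nP^{(2n+2,0)}_{k-n}(1-2s)\,h_n(\theta),\qquad h_n\in\PP^n_\perp(\Delta),
\]
and every such sum lies in $\PP^k_\perp(T)$. The double zero means
$h_0(a_i)=h_1(a_i)=0$. We drop these two terms. For $n\ge2$ we replace $h_n$ by the
function from \eqref{eq:tri} that has the value $h_n(a_i)$ at $a_i$ and vanishes at
the other two vertices. Its norm is $O(\|h_n\|_\Delta)$, which proves $(*)$.

\emph{Part (a) for $d=3$.} Subtract $\sum_lN(s_l)L_l$ from all $q_l$, where $L_l$ is
the linear Taylor polynomial of $q_l$ at $a_l$. By \eqref{eq:inv} and \eqref{eq:N}
the norms remain $O(\|\zeta\|_T)$, and now $q_l=O(s_l^2)$. For each edge at $a_l$,
apply \eqref{eq:lift} to $q_l$ on a facet containing that edge, and then $(*)$. The
sum $q_l'\in\PP^k_\perp(T)$ of the three results equals $q_l$ on all edges at $a_l$.
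By \eqref{eq:X}, $\zeta'=\sum_lq_l'\Xi_l$ has the required properties.

\emph{Part (b).} For $p\in\PP^k_\perp(T)$, a vertex $a$ and an edge vector $t$ at
$a$, \eqref{eq:inv} on a facet and \eqref{eq:iso} give
\begin{equation}\label{eq:small}
 |p(a)|\lesssim k^{d-1/2}\|p\|_T,\qquad|t\cdot\nabla p(a)|\lesssim k^{d+3/2}\|p\|_T .
\end{equation}
With \eqref{eq:N} we get $\|\pi_a\zeta\|_T\lesssim k^{-1/2}\|\zeta\|_T$, and (a)
settles the case of a vertex.

Let $d=3$ and $f=e=[a_l,a_i]$. Choose the coefficients $q_j$ of $\zeta$ in
$\PP^k_\perp(T)$ and put $p=q_l-q_i$. By \eqref{eq:X},
$\pi_e\zeta-(\pi_ep)\Xi_l\in X(T)$. The polynomial
\[
 p_1=\big((a_i-a_l)\cdot\nabla p(a_l)\big)\lambda_iN(s_l)
\]
vanishes on the other two edges at $a_l$. On $e$ we have
$\pi_ep-p_1=p-(\pi_{a_l}p+\pi_{a_i}p+p_1)$, which has a double zero at $a_l$. By
\eqref{eq:small} and \eqref{eq:N}, each term in the bracket has norm
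$O(k^{-1/2}\|p\|_T)$. We apply \eqref{eq:lift} to the bracket and then $(*)$ to the
difference. This gives a $p'\in\PP^k_\perp(T)$ with $\|p'\|_T\lesssim\|p\|_T$ and
$(\pi_ep-p_1-p')\Xi_l\in X(T)$. Finally, let $\zeta_f$ be the sum of $p'\Xi_l$ and
the field that (a) assigns to $p_1\Xi_l$.
\end{proof}

\end{document}
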